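# The Price of Bandwidth Selection for Local M-estimators under $L_p$ Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local polynomial M-estimators of degree $b\ge1$ in the model $Y_i=f(X_i)+\xi_i$, with uniform design on $[0,1]^d$ and independent symmetric unimodal errors. Chichignoud [2011] proposed to prove an oracle inequality in integrated risk for this family, indexed by the bandwidth. We determine how far this is possible for the $L_p$ risk on an interior cube, uniformly over $|f|\le1$, with the bandwidth grid of that paper. We assume a smooth kernel, bounded noise densities, a large enough parameter set, and an expected contrast that is strongly convex on the range of the residuals.

Put $p_2=2+(d+4)/b$. For $p<p_2$, a hold-out rule matches the true risk of the best bandwidth up to a constant. For $p_2<p<\infty$, we construct a kernel, a contrast and a sequence of noise densities for which every estimator loses a power of $n$. The exact worst-case exponent is $\frac{bd}{(2b+d)(d+4)}(1-p_2/p)$. With a specially constructed kernel and $p$ large, a polynomial loss also occurs for the Huber function and one fixed noise density.

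**Key words:** bandwidth selection, Huber function, lower bound, M-estimation, nonparametric regression, oracle inequality.

**AMS subject classification:** Primary 62G08; secondary 62G20, 62G35.

## 1 Introduction

We observe $n$ pairs $(X_i,Y_i)$ such that
$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n.\tag{1.1}$$
The $2n$ variables $X_i,\xi_i$ are independent. Each $X_i$ is uniform on $[0,1]^d$. Each $\xi_i$ has an even density $g_i$ that is nonincreasing on $\mathbb R_+$, and no moment is required.

The function $f$ lies in the set $\mathbb F$ of Borel functions from $\mathbb R^d$ to $[-1,1]$. To leave boundary effects aside, we estimate it on $\mathcal X=[1/4,3/4]^d$. We write $\|\cdot\|_p$ for the norm of $L_p(\mathcal X)$, and risks are taken with $1\le p<\infty$.

**Motivation.** The $\rho$-LPA (local polynomial approach) estimator $\hat f^h$ fits a polynomial of degree $b$ in a window of width $h$ by minimizing a robust contrast $\rho$. Chichignoud [2011] applied Lepski's method to this family at a fixed point. Among the perspectives of that paper is an oracle inequality for the integrated risk. In its strong form, this asks for an estimator $\tilde f$ such that
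$$\mathbb E_f\|\tilde f-f\|_p\le C\min_h\mathbb E_f\|\hat f^h-f\|_p\qquad\text{for all }f\in\mathbb F.\tag{1.2}$$

For linear kernel estimators, inequalities of this type were proved in other models by Goldenshluger and Lepski [2009, 2011]. For arbitrary estimators in Gaussian white noise, Goldenshluger [2009] obtained a small remainder when $p\le2$. He also built a dictionary of functions for which this is impossible when $p>2$, and noted that the example need not apply to a concrete family of estimators.

Local M-estimators are a concrete family, but a nonlinear one. Pointwise selection among them was studied by Reiss, Rozenholc and Cuenod [2009] and by Chichignoud and Lederer [2014]. The closest work is Chichignoud and Loustau [2015], who obtained adaptive minimax rates in integrated risk for local constant Huber estimators. Their inequality involves majorants of the bias and of the fluctuations of the gradient of the criterion, rather than the risks of the estimators. To our knowledge, neither (1.2) nor an obstruction to it was known for local M-estimators with $p>2$.

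**Oracle Inequality.** The answer depends on the Hölder smoothness $s$ of the expected scores $r\mapsto\mathbb E\rho'(\xi_i+r)$. The value $s=2$ is automatic for bounded unimodal densities. With the grid of Chichignoud [2011], put
$$p_s=2+\frac{2s+d}{b},\qquad \kappa(s,p)=\frac{bd}{(2b+d)(2s+d)}\Big(1-\frac{p_s}{p}\Big).\tag{1.3}$$
Under the conditions listed in the abstract and stated in Section 2, Theorem 1 gives (1.2) for $p<p_s$. For $p\ge p_s$, it gives (1.2) with an extra factor $n^{\kappa(s,p)}\ln n$.

**Lower Bound.** Our main result, Theorem 2, shows that neither $p_s$ nor $\kappa(s,p)$ can be improved under these conditions. It applies to all estimators, even when the noise density is known. The kernel and the contrast are constructed for this purpose, and the density depends on $n$. Theorem 3 uses the same type of kernel with the Huber function and one fixed density, and disproves (1.2) for $p>p_6$.

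The construction starts from a kernel and an oscillating function $f_0$ that local least squares reproduces exactly, at both bandwidths $h$ and $2h$. At bandwidth $2h$, all residuals stay in a range where the expected score is linear, up to a negligible term. At bandwidth $h$, they reach its nonlinear part, but only near one point of the cube.

The M-estimator with bandwidth $h$ therefore estimates $f_0+\sigma$, where $\sigma$ is a narrow spike. The oracle uses $2h$ if the truth is $f_0$, and $h$ if it is $f_0+\sigma$. The spike is too small in $L_2$ to be detected, yet it is large in $L_p$.

**Perspectives.**

- The kernels in our lower bounds are smooth and nonnegative, but neither symmetric nor unimodal. We do not know whether (1.2) can fail for the usual kernels.
- In the Huber example, the range $p_3\le p\le p_6$ is not settled.
- We do not treat $p=\infty$ or estimation up to the boundary. We also do not know whether the logarithm at $p=p_s$ is needed.

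Section 2 defines the estimators and gives the order of their risk for every $f$. Section 3 contains the oracle inequality, Section 4 the lower bound, and Section 5 the case of the Huber function. The main results are proved in Section 6 and the auxiliary results in the appendix.

## 2 Risk of the $\rho$-LPA Estimator for an Arbitrary Function

**Construction.** Fix an integer $b\ge1$. Let $U(u)=(u^j)_{|j|\le b}$ be the vector of monomials in $u\in\mathbb R^d$. Put $P_t=t^\top U$ and $\Theta(M)=\{t:\sum_j|t_j|\le M\}$. The Euclidean norm is written $|\cdot|$.

**Assumption 1.**

1. The contrast $\rho$ is even and convex, $\rho(0)=0$, and $\psi=\rho'$ is bounded and $1$-Lipschitz.
2. The kernel $K\in C^\infty(\mathbb R^d)$ is a probability density supported in $[-1/2,1/2]^d$.
3. $M\ge M_K:=1+2C_K$, where $C_K=\sup_{t\ne0}\sum_j|t_j|\big/\int K|P_t|$.

With $V_i=(X_i-x)/h$, define
$$\hat\theta=\arg\min_{t\in\Theta(M)}\sum_{i=1}^n\rho\big(Y_i-P_t(V_i)\big)K(V_i),\qquad \hat f^h(x)=P_{\hat\theta}(0).\tag{2.1}$$
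In case of ties we take the minimizer of smallest norm. Let $B_1,\dots,B_n$ be independent Bernoulli$(1/2)$ labels, independent of the data. We write $\check f^h$ for the estimator (2.1) computed from the observations with $B_i=1$.

Fix $\tau\in(0,1/d)$. The bandwidths range over
$$\mathcal H_n=\{h=2^{-k}n^{-\tau}:\ k=0,1,\dots,\ \ nh^d\ge\ln^2n\}.$$
The grid of Chichignoud [2011] corresponds to $\tau=1/(2b+d)$. We write $N=N_h=nh^d$.

A function has $C^s$ norm at most $L$ if its derivatives of order at most $k=\lceil s\rceil-1$ are bounded by $L$, and those of order $k$ are $(s-k)$-Hölder with constant $L$.

**Definition 1.** Let $s\ge2$ and $c,L>0$. For a density $g$, put $\Psi_g(r)=\int\psi(z+r)g(z)\,dz$. The class $\mathcal G(s,c,L)$ consists of the even densities $g\le L$, nonincreasing on $\mathbb R_+$, such that
$$\Psi_g'\ge c\ \text{ on }[-M-1,M+1],\qquad \|\Psi_g\|_{C^s}\le L.\tag{2.2}$$

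**Remark 1.** The first condition in (2.2) is stronger than that of Chichignoud [2011], which concerns $r=0$ only. We use it because residuals need not be small when $f$ is arbitrary. For $s=2$, the second condition is automatic after enlarging $L$, since
$$|\Psi_g'(r)-\Psi_g'(r')|\le\int|g(z-r)-g(z-r')|\,dz\le2|r-r'|\sup g.$$

In what follows, the constants $C$ and the meaning of "$n$ large" may depend on $d,b,\tau,p,K,\rho,M,s,c,L$. They do not depend on $n$, $h$, $x$, $f$ or the particular densities.

**Exponential inequality.** Put $\Psi=n^{-1}\sum_i\Psi_{g_i}$ and
$$D(t)=\int K(u)U(u)\,\Psi\big(f(x+hu)-P_t(u)\big)\,du.$$
By Lemma 1 below, $D$ has a unique zero $\theta$ in $\Theta(M)$. We set $T_hf(x)=P_\theta(0)$. The nonlinear operator $T_h$ plays the role that convolution plays for linear estimators.

**Proposition 1.** *Suppose that Assumption 1 holds and that $g_1,\dots,g_n\in\mathcal G(2,c,L)$. Let $n$ be large, $f\in\mathbb F$ and $h\in\mathcal H_n$.*

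1. *Let $\bar f$ be $\hat f^h$ or $\check f^h$. For all $x\in\mathcal X$ and $z>0$,*
$$\mathbb P_f\big(\sqrt N|\bar f(x)-T_hf(x)|\ge z\big)\le Ce^{-z^2/C}.$$
*Moreover, $\|\bar f-T_hf\|_\infty\le C\sqrt{\ln n/N}$ with probability at least $1-n^{-2}$.*
2. *Put $R_h(f)=\|T_hf-f\|_p+N^{-1/2}$. Then*
$$C^{-1}R_h(f)\le\mathbb E_f\|\hat f^h-f\|_p\le CR_h(f),\qquad \mathbb E_f\|\check f^h-f\|_p\le CR_h(f).$$

## 3 Bandwidth Selection and Oracle Inequality

**Definition 2.** The *price of selection* over a set $\mathcal G$ of densities is
$$\Pi_n(p,\mathcal G)=\inf_{\tilde f}\ \sup_{g_1,\dots,g_n\in\mathcal G}\ \sup_{f\in\mathbb F}\ \frac{\mathbb E_f\|\tilde f-f\|_p}{\min_{h\in\mathcal H_n}\mathbb E_f\|\hat f^h-f\|_p}.$$
The infimum runs over all estimators, possibly randomized.

For general $\tau$, put
$$p_s=2+\frac{2\tau(2s+d)}{1-\tau d},\qquad \kappa(s,p)=\frac{d(1-\tau d)}{2(2s+d)}\Big(1-\frac{p_s}p\Big).\tag{3.1}$$
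These reduce to (1.3) when $\tau=1/(2b+d)$.

**Construction of the selection rule.** We combine the probe functions of Goldenshluger [2009] with a tournament in the manner of Birgé [2006]. For $h,\eta\in\mathcal H_n$, put
$$\Delta=\check f^\eta-\check f^h,\qquad \phi=\operatorname{sign}(\Delta)|\Delta|^{p-1}\mathbf 1_{\mathcal X},$$
$$S(h,\eta)=\frac1n\sum_{i:B_i=0}\phi(X_i)\,\psi\Big(Y_i-\frac{\check f^h(X_i)+\check f^\eta(X_i)}2\Big).$$
Call $h$ and $\eta$ *comparable* if
$$\|\Delta\|_p^p\ge\frac{\ln n}{\sqrt n}\|\phi\|_2+\frac{\ln^2n}{n}\|\phi\|_\infty.\tag{3.2}$$
Say that $\eta$ *beats* $h$ if they are comparable and $S(h,\eta)\ge0$. With $\max\emptyset=0$, set
$$\hat A(h)=\max\{\|\check f^\eta-\check f^h\|_p:\ \eta\text{ beats }h\},\qquad \hat h\in\arg\min_{h\in\mathcal H_n}\big\{\hat A(h)+N_h^{-1/2}\big\}.$$
The rule does not use $s$, $c$ or $L$.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $s\ge2$, $1\le p<\infty$ and $n$ be large. For all $g_1,\dots,g_n\in\mathcal G(s,c,L)$ and all $f\in\mathbb F$,*
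$$\mathbb E_f\|\check f^{\hat h}-f\|_p\le C\big(1+n^{\kappa(s,p)}\ln n\big)\min_{h\in\mathcal H_n}\mathbb E_f\|\hat f^h-f\|_p.$$
*In particular, $\Pi_n(p,\mathcal G(s,c,L))=O(1)$ for $p<p_s$.*

The right-hand side contains the true risks of the full-sample estimators, and there is no additive remainder.

## 4 Lower Bound

**Main Result.** The exponent in Theorem 1 is the best possible.

**Theorem 2.** *Let $d,b\ge1$, $\tau\in(0,1/d)$, $s\ge2$ and $\varepsilon>0$. There are a kernel $K$ and a contrast $\rho$, satisfying Assumption 1 and independent of $n$, with the following property. For every $M\ge M_K$, there are $c,L>0$ and densities $g^{(n)}\in\mathcal G(s,c,L)$ such that, for every $1\le p<\infty$ and $n$ large,*
$$\Pi_n\big(p,\{g^{(n)}\}\big)\ge n^{\kappa(s,p)-\varepsilon}.$$

Combining the two theorems gives the exact exponent.

**Corollary 1.** *For $s\ge2$ and $p_s<p<\infty$,*
$$\sup_{K,\rho,M,c,L}\ \limsup_{n\to\infty}\frac{\ln\Pi_n(p,\mathcal G(s,c,L))}{\ln n}=\kappa(s,p)>0.$$
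*The supremum is over the choices that satisfy Assumption 1 and give a nonempty class.*

**Remark 2.** The proof uses only the two largest bandwidths, and errors that are identically distributed with bounded Fisher information. The contrast also satisfies the integrated Hölder condition on $\rho''$ in Assumption 1(3) of Chichignoud [2011].

**Remark 3.** The functions used in the proof oscillate at scale $n^{-\tau}$. Theorem 2 concerns oracle inequalities valid for all bounded functions. It does not contradict minimax adaptation over fixed Hölder balls.

## 5 Application: Huber Function

The contrast $\rho_\gamma$ of Huber [1964] has derivative $\psi(z)=\max(-\gamma,\min(z,\gamma))$, where $\gamma>0$. For very smooth noise, selection costs only a constant.

**Corollary 2.** *Let $\rho=\rho_\gamma$, and let $K,M$ satisfy Assumption 1. Let $\mathcal G$ be the set of centered Gaussian and Cauchy densities with scale in a fixed compact subset of $(0,\infty)$. Then $\Pi_n(p,\mathcal G)=O(1)$ for every $1\le p<\infty$.*

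Indeed, these densities are uniformly positive on compact sets, and their derivatives of each order are bounded in $L_1$. So for every $s$, they lie in some $\mathcal G(s,c,L)$. It remains to choose $s$ with $p_s>p$ in Theorem 1.

The conclusion changes if we flatten the top of the Cauchy density.

**Theorem 3.** *Let $\rho=\rho_{1/2}$ and $g(z)=\frac14\min(1,z^{-2})$. Let $d,b\ge1$, $\tau\in(0,1/d)$ and $\varepsilon>0$. There is a kernel $K$ satisfying Assumption 1 such that, for all $M\ge M_K$, $1\le p<\infty$ and $n$ large,*
$$n^{\kappa(6,p)-\varepsilon}\le\Pi_n(p,\{g\})\le C\big(1+n^{\kappa(3,p)}\ln n\big).$$

**Remark 4.** Corollary 2 applies to the kernel of Theorem 3. The failure is therefore not caused by the kernel alone, nor by the restriction to $\mathcal X$. It requires an expected score of limited smoothness, which cannot occur for least squares.

## 6 Proofs of Main Results

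**Notations.** Put $\Gamma=\int KUU^\top$, and let $\lambda>0$ be its smallest eigenvalue. Put $Q(u)=U(0)^\top\Gamma^{-1}U(u)$, so that $\int KQP=P(0)$ for every polynomial $P$ of degree at most $b$. The exponent (3.1) arises from the identity
$$\sqrt N\,\vartheta^s(\vartheta h)^{d/p}=N^{\frac d{2s+d}(\frac12-\frac1p)}h^{d/p}=n^{\kappa(s,p)}\quad\text{for }h=n^{-\tau},\ \vartheta=N^{-\frac1{2s+d}}.\tag{6.1}$$
Lemmas 1–4 and Proposition 2 below are proved in the appendix.

### 6.1 Proof of Proposition 1

**Lemma 1.** *Suppose that Assumption 1 holds and that $g_1,\dots,g_n\in\mathcal G(s,c,L)$. Let $f,\bar f\in\mathbb F$, $h>0$ and $x\in\mathbb R^d$.*

1. *$D$ has a unique zero $\theta$ in $\Theta(M)$. It lies in $\Theta(M-1)$, and $(t-\theta)^\top D(t)\le-c\lambda|t-\theta|^2$ on $\Theta(M)$. In particular, $|t-\theta|\le C|D(t)|$ there.*
2. *$|T_hf(x)-T_h\bar f(x)|\le C\int K(u)\,|f-\bar f|(x+hu)\,du$.*
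3. *The function $w\mapsto T_hf(hw)$ has $C^s$ norm at most $C$.*

**Deviations.** Put $w_i=1$ for $\hat f^h$ and $w_i=2B_i$ for $\check f^h$, and write $\hat\theta$ for the minimizer in either case. Define
$$\hat D(t)=\frac1N\sum_iw_iK(V_i)U(V_i)\psi\big(Y_i-P_t(V_i)\big),\qquad Z=\hat D-D.$$
For $x\in\mathcal X$ and $n$ large, the window lies in $[0,1]^d$, so $\mathbb EZ(t)=0$. Optimality on the convex set $\Theta(M)$ gives $(\hat\theta-\theta)^\top\hat D(\hat\theta)\ge0$. With Lemma 1(1), we obtain
$$c\lambda|\hat\theta-\theta|\le\sup_{\Theta(M)}|Z|.\tag{6.2}$$

Since $\psi$ is Lipschitz, symmetrization and the contraction principle (Ledoux and Talagrand [1991], Theorem 4.12) give, for $a>0$,
$$\mathbb E\sup_{|t-\theta|\le a}|Z(t)-Z(\theta)|\le\frac{Ca}N\,\mathbb E\Big|\sum_i\epsilon_iU(V_i)\mathbf 1_{\{K(V_i)>0\}}\Big|\le\frac{Ca}{\sqrt N},\tag{6.3}$$
where the $\epsilon_i$ are independent random signs. Also $\mathbb E|Z(\theta)|^2\le C/N$. Hence $\mathbb E\sup_{\Theta(M)}|Z|\le CN^{-1/2}$.

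We use Theorem 1.1 of Klein and Rio [2005]. Let $\mathsf Z$ be the supremum of a countable family of sums of centered functions of independent variables. Suppose that the terms are bounded by $\mathsf B$ and that each sum has variance at most $\mathsf V$. Then
$$\mathbb P(\mathsf Z\ge\mathbb E\mathsf Z+y)\le\exp\Big\{-\frac{y^2}{2\mathsf V+4\mathsf B\,\mathbb E\mathsf Z+3\mathsf By}\Big\}.$$
For each coordinate of $\pm Z$, we have $\mathsf B,\mathsf V\le C/N$. Therefore
$$\mathbb P\Big(\sup_{\Theta(M)}|Z|\ge CN^{-1/2}+y\Big)\le C\exp\Big\{-\frac{Ny^2}{C(1+y)}\Big\}.\tag{6.4}$$
As $|\hat\theta-\theta|\le2M$, only bounded $y$ matter. The pointwise inequality follows from (6.2).

The process $Z$ is Lipschitz in $x$, with a deterministic constant that is polynomial in $n$. Apply (6.4) with $y=C\sqrt{\ln n/N}$ on a grid of $\mathcal X$ of polynomial size. This gives the uniform bound.

**Risk.** Integrating the pointwise inequality gives $\mathbb E\|\bar f-T_hf\|_p\le CN^{-1/2}$. This proves both upper bounds in part 2. It also shows that
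$$\|T_hf-f\|_p\le\mathbb E\|\hat f^h-f\|_p+CN^{-1/2}.$$
Since $\|\cdot\|_1\le\|\cdot\|_p$, it remains to prove that $\mathbb E|\hat f^h(x)-f(x)|\ge C^{-1}N^{-1/2}$ on $\mathcal X$.

The following limits are uniform, because $N\ge\ln^2n$. With probability tending to one, $\hat\theta$ is interior to $\Theta(M)$, and then $\hat D(\hat\theta)=0$. Put $H=-\nabla D(\theta)$, so that $c\Gamma\preceq H\preceq\Gamma$. The function $\nabla D$ is Lipschitz. Using part 1 and (6.3) with $a=N^{-1/4}$, we get
$$\sqrt N\big(\hat f^h(x)-T_hf(x)\big)=\sqrt N\,U(0)^\top H^{-1}Z(\theta)+o_{\mathbb P}(1).\tag{6.5}$$

Choose $z_i$ with $\mathbb P(|\xi_i|>z_i)=c/2$. For $|r|\le M+1$,
$$c\le\Psi_{g_i}'(r)\le c/2+L\big(\psi(r+z_i)-\psi(r-z_i)\big).$$
Thus $\psi(\xi_i+r)$ has mass at least $c/4$ on each side of an interval of length $c/(2L)$. Its variance is therefore at least $C^{-1}$. Conditioning on the design gives $\operatorname{Cov}(\sqrt NZ(\theta))\succeq C^{-1}\Gamma$.

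The leading term in (6.5) thus has variance at least $C^{-1}$. It is a sum of independent terms bounded by $CN^{-1/2}$. By the Berry–Esseen theorem, the left side of (6.5) falls in any given interval of a small fixed length with probability at most $1/2$. The required lower bound follows. ∎

### 6.2 Proof of Theorem 1

Put $\pi_n=1+n^{\kappa(s,p)}\ln n$. Let $\mathcal E$ be the event that at least $n/4$ labels equal $0$ and that the uniform bound of Proposition 1 holds for every $\check f^h$, $h\in\mathcal H_n$. Then $\mathbb P(\mathcal E^c)\le C/n$.

**Lemma 2.** *On $\mathcal E$, if $h\le\eta$ are not comparable, then $\|\check f^\eta-\check f^h\|_p\le C\pi_nN_h^{-1/2}$.*

Condition on the labels and on the observations with $B_i=1$, and suppose that $\mathcal E$ holds. The function $\check\Psi=n^{-1}\sum_{B_i=0}\Psi_{g_i}$ is odd and $1$-Lipschitz, with slope at least $c/4$ on $[-M,M]$. Since $|\Delta|\le2M$, Hölder's inequality bounds the conditional mean of $S(h,\eta)$:
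$$\int\phi\,\check\Psi\big(f-\check f^h-\Delta/2\big)\le\|\Delta\|_p^{p-1}\|\check f^h-f\|_p-\frac c8\|\Delta\|_p^p.$$

By Bernstein's inequality, with conditional probability at least $1-C/n$, every $S(h,\eta)$ exceeds its mean by at most
$$C\Big(\sqrt{\frac{\ln n}n}\,\|\phi\|_2+\frac{\ln n}n\|\phi\|_\infty\Big).$$
For comparable pairs, this is at most $C\|\Delta\|_p^p/\sqrt{\ln n}$. So for $n$ large, if $\eta$ beats $h$, then $\|\Delta\|_p\le(16/c)\|\check f^h-f\|_p$. In other words,
$$\hat A(h)\le\frac{16}c\|\check f^h-f\|_p\qquad\text{for all }h\in\mathcal H_n.\tag{6.6}$$

Fix $h\in\mathcal H_n$. If $h$ and $\hat h$ are comparable, one of them beats the other, because $S$ is antisymmetric. Otherwise Lemma 2 applies. In both cases, by the definition of $\hat h$,
$$\|\check f^{\hat h}-\check f^h\|_p\le C\pi_n\big(\hat A(h)+N_h^{-1/2}+\hat A(\hat h)+N_{\hat h}^{-1/2}\big)\le2C\pi_n\big(\hat A(h)+N_h^{-1/2}\big).$$

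We now use (6.6) and take expectations. The loss is at most $M+1$, so the exceptional events contribute at most $C/n$. Proposition 1(2) gives
$$\mathbb E\|\check f^{\hat h}-f\|_p\le C\pi_nR_h(f)\le C\pi_n\,\mathbb E\|\hat f^h-f\|_p.\qquad∎$$

### 6.3 Auxiliary results for the lower bounds

In Sections 6.3–6.5, $h=n^{-\tau}/2$ and $N=nh^d$. Both $h$ and $2h$ belong to $\mathcal H_n$ for $n$ large. All errors have the same density $g\in\mathcal G(2,c,L)$, and $\Psi=\Psi_g$.

The first lemma reduces the problem to producing a spike.

**Lemma 3.** *Suppose that $g$ has Fisher information at most $C$. Let $f_0$ and $\sigma=T_hf_0-f_0$ be bounded by $1/2$ in absolute value, with*
$$\|T_{2h}f_0-f_0\|_p\le CN^{-1/2},\qquad\int_{[0,1]^d}\sigma^2\le C/n.$$
*Then $\Pi_n(p,\{g\})\ge C^{-1}\sqrt N\|\sigma\|_p$ for $n$ large.*

The next result supplies the kernel and the oscillating function. It concerns least squares only.

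**Proposition 2.** *Let $m>d$ be an integer and $\nu>0$. There are a kernel $K$ satisfying Assumption 1, a point $u^*$ with $K(u^*)Q(u^*)\ne0$, a constant $c_0>0$, and functions $F_\mu:\mathbb R^d\to[-3/2,3/2]$, $0\le\mu\le c_0$, with the following properties. All constants are uniform in $\mu$.*

1. *For $j=1,2$ and $x\in\mathbb R^d$, the projection in $L_2(K\,du)$ of $u\mapsto F_\mu(x+ju)$ on the polynomials of degree at most $b$ has the form $F_\mu(x)+\beta_j(x)\cdot u$. The functions $F_\mu$ and $\beta_j$ have bounded derivatives of every order. We write the residuals as*
$$r_j(x,u)=F_\mu(x+ju)-F_\mu(x)-\beta_j(x)\cdot u.$$
2. *On $\mathbb R^d\times\operatorname{supp}K$, we have $|r_2|\le2-c_0$ and $-2+c_0\le r_1\le2+C\mu^2$.*
3. *Let $t\ge0$ and $u^*+v\in\operatorname{supp}K$. If $r_1(x,u^*+v)\ge2-t$ and $(\sqrt t+\mu)(1+|x|)^\nu\le c_0$, then*
$$|v|\le C(\sqrt t+\mu)^{1/m},\qquad|x|\le C(\sqrt t+\mu|v|).$$
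4. *We have $\nabla\beta_1(0)=-\mu\,\mathrm{Id}$. There is a positive definite quadratic form $q$, independent of $\mu$, such that*
$$r_1(0,u^*+v)=2-q(v)^m+O(|v|^{2m+1}).$$
*If $\mu=0$, then $r_1(x,u^*+v)\ge2-C(|x|^2+|v|^{2m})$ for small $x$ and $v$.*

Let $x^\circ$ be the center of the cube. For $0<A\le1/3$, define $f_0$ by
$$f_0(x^\circ+hx)=AF_\mu(x).\tag{6.7}$$
Points of $[0,1]^d$ correspond to $|x|\le Cn^\tau$. Given a fixed $c_1>0$, write $\Psi(r)=c_1r+\Psi_1(r)$, and put
$$\sigma_j(x)=(T_{jh}f_0-f_0)(x^\circ+hx),\qquad I_j(x)=\int K(u)U(u)\Psi_1\big(Ar_j(x,u)\big)\,du.$$

**Lemma 4.** *We have $|\sigma_j(x)|\le C|I_j(x)|$ for $j=1,2$. Moreover,*
$$\Big|c_1\sigma_1(x)-\int KQ\,\Psi_1\big(Ar_1(x,\cdot)\big)\Big|\le C|I_1(x)|\Big(|I_1(x)|+\sup_{\operatorname{supp}K}\big|\Psi_1'\big(Ar_1(x,\cdot)\big)\big|\Big).$$

### 6.4 Proof of Theorem 2

Take $m$ large and put $\alpha=d/(2m)$. Put $\delta_k=2^{-k}$ and $\ell_k=\delta_k^\alpha$. Let $k=k(n)$ be the smallest integer such that
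$$\delta_k^{\,2s+d-3d\alpha}\le1/N.\tag{6.8}$$
Write $\delta=\delta_k$, $\ell=\ell_k$ and $\mu=\ell^{1/3}$. These decrease like powers of $n$, so we can fix $\nu>0$ with $\mu n^{\tau\nu}\to0$. We use the kernel of Proposition 2 and the function (6.7) with $A=1/4$. The notation $O(\delta^\infty)$ means $O(\delta^a)$ for every $a>0$.

**Step 1: the contrast.** Let $\chi\ge0$ be smooth, even, nonincreasing on $\mathbb R_+$ and supported in $[-1,1]$, with $\chi(0)=1$. Let $\psi_0$ be smooth and odd, with $0\le\psi_0'\le1/2$. We require that $\psi_0'=1/2$ at $0$ and on $[5,6]$, and that $\psi_0'(z)=0$ unless $|z|\in[0,1]\cup[4,7]$. For $j\ge j_0$, put
$$\psi_j(z)=\frac{\delta_j}4\,\chi\Big(\frac{z-\gamma_j}{\ell_j}\Big)\cos\Big(\frac{z-\gamma_j}{\delta_j}\Big).$$
For $j_0$ large, $|\psi_j'|\le1/2$, and the intervals $[\gamma_j-\ell_j,\gamma_j+\ell_j]$ can be chosen disjoint inside $[5,6]$. Set
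$$\psi(z)=\psi_0(z)+\sum_{j\ge j_0}\big(\psi_j(z)-\psi_j(-z)\big),\qquad\rho(z)=\int_0^z\psi.$$
Then $0\le\psi'\le1$ almost everywhere, and $\rho$ satisfies Assumption 1. The Hölder condition mentioned in Remark 2 follows from the bound, for $|t|\le1$,
$$\int|\psi'(z+t)-\psi'(z)|\,dz\le C|t|+C\sum_j\ell_j\min(1,|t|/\delta_j)\le C|t|^\alpha.$$

**Step 2: the noise.** Let $g_0$ be a smooth, positive, even density that is nonincreasing on $\mathbb R_+$. We take it constant on $[-2,2]$, affine with negative slope on $[3,8]$, and proportional to $z^{-2}$ for large $|z|$. Then $\Psi_{g_0}$ has bounded derivatives of every order, and
$$\Psi_{g_0}'(r)=\int_0^\infty\psi'(z)\big[g_0(z-r)+g_0(z+r)\big]dz.$$
This is positive everywhere, and equal to a constant $c_1$ on $[-1,1]$.

With $a=\gamma_k-1/2$, put
$$\tilde g(z)=c_2\,\delta^{s-1}\chi\Big(\frac{z-a}\ell\Big)\sin\Big(\frac{z-a}\delta\Big),\qquad g^{(n)}(z)=g_0(z)+\tilde g(z)+\tilde g(-z).$$
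The function $\tilde g$ has integral zero, is supported in $[4,6]$, and satisfies $|\tilde g'|\le2c_2\delta^{s-2}$. For a small fixed $c_2>0$, the density $g^{(n)}$ is therefore even and unimodal, with bounded Fisher information.

Put $E(r)=\int\psi(z+r)\tilde g(z)\,dz$, so that $\Psi(r)=\Psi_{g_0}(r)+E(r)-E(-r)$. Moving all derivatives but one onto $\tilde g$ gives $|E^{(j)}|\le C_j\delta^{s-j}$ for $j\ge1$. Hence $g^{(n)}\in\mathcal G(s,c,L)$ for suitable $c,L$ and $n$ large. Also $|\Psi_1'|\le C\delta^{s-1}$ on $[-1,1]$.

We now compute $E$ on $[-1,1]$, where the reflected terms $\psi_j(-z)$ do not contribute.

- The smooth term $\psi_0$ contributes $O(\delta^\infty)$, by repeated integration by parts.
- For $j\ne k$, the frequencies of $\psi_j$ and $\tilde g$ differ by at least $1/(2\delta_{j\vee k})$, while their envelopes vary on scales at least $\delta_{j\vee k}^\alpha$. The contribution is $O(\delta_{j\vee k}^\infty)$, and the sum over $j\ne k$ is $O(\delta^\infty)$.
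- For $j=k$, use $2\cos y\sin y'=\sin(y+y')-\sin(y-y')$. The first term contributes $O(\delta^\infty)$. The phase of the second does not depend on $z$.

With $\chi_2=\chi*\chi$, we obtain, uniformly on $[-1,1]$,
$$\Psi_1(r)=W(r-\tfrac12)+W(r+\tfrac12)+O(\delta^\infty),\qquad W(y)=-\frac{c_2}8\,\delta^s\ell\,\chi_2(y/\ell)\sin(y/\delta).\tag{6.9}$$
The function $\chi_2$ is even, nonincreasing on $\mathbb R_+$, and supported in $[-2,2]$.

By Proposition 2(2), neither $W$ term is met by $r_2/4$, and the second is not met by $r_1/4$. Lemma 4 then gives
$$\sup|T_{2h}f_0-f_0|=O(\delta^\infty).\tag{6.10}$$
We also have
$$I_1(x)=I(x)+O(\delta^\infty),\qquad I(x)=\int K(u)U(u)\,W\Big(\frac{r_1(x,u)-2}4\Big)du.$$
In particular, $|I_1|$ and $|\sigma_1|$ are at most $C\delta^{s+\alpha}$.

**Step 3: the spike is small in $L_2$.** The estimate below is an elementary case of the bound of Hörmander [1973] for oscillatory integrals.

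Let $|x|\le Cn^\tau$. The integrand of $I(x)$ vanishes unless $r_1\ge2-8\ell$. By Proposition 2(3) with $t=8\ell=8\mu^3$, this forces $|u-u^*|\le C\mu^{1/m}$ and
$$x\in\mathcal B:=\{|x|\le C\mu^{1+1/m}\}.$$
On $\mathcal B$, we have $\nabla\beta_1=-\mu\,\mathrm{Id}+o(\mu)$. So $\beta_1$ is injective on $\mathcal B$, and its Jacobian is at least $(\mu/2)^d$ in absolute value.

Define
$$\mathsf a(x,y)=(KU)(y-x)\,\chi_2\Big(\frac{r_1(x,y-x)-2}{4\ell}\Big),\qquad\Phi(x,\omega)=\int\mathsf a(x,y)\,e^{i(F_\mu(y)-\omega\cdot y)/(4\delta)}dy.$$
The residual $r_1(x,y-x)$ equals $F_\mu(y)-\beta_1(x)\cdot y$ plus a function of $x$ alone. Hence
$$|I(x)|\le C\delta^s\,|\Phi(x,\beta_1(x))|.$$

For $|x|\le1$, the function $\mathsf a(x,\cdot)$ is supported in a fixed ball. Its derivatives in $x$ of order at most $d$ are $O(\ell^{-d})$. Sobolev's inequality in $x$ and Plancherel's identity in $\omega$ give
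$$\int\sup_{|x|\le1}|\Phi(x,\omega)|^2d\omega\le C\sum_{|j|\le d}\int_{|x|\le1}\int|\partial_x^j\Phi|^2\,d\omega\,dx\le C\delta^d\ell^{-2d}.$$
The change of variables $\omega=\beta_1(x)$ now yields
$$\int_{\mathcal B}|I|^2\le C\delta^{2s+d}\ell^{-2d}\mu^{-d}\le C\delta^{2s+d-3d\alpha}\le C/N.$$
By Lemma 4, the function $\sigma=T_hf_0-f_0$ satisfies
$$\int_{[0,1]^d}\sigma^2\le Ch^d/N+O(\delta^\infty)\le C/n.\tag{6.11}$$

**Step 4: the spike is large in $L_p$.** Put
$$\varphi(v)=\frac{2-r_1(0,u^*+v)}4,\qquad\mathcal J(x)=\int K(u)Q(u)\,W\Big(\frac{r_1(x,u)-2}4\Big)du.$$
Only $|v|=o(1)$ contributes to $\mathcal J(0)$. By Proposition 2(4), on each ray from $v=0$, the function $\varphi^{1/(2m)}$ is smooth in the radius and has a positive derivative at $0$. This holds uniformly in the ray and in $\mu$.

Use polar coordinates and substitute $t=\varphi$. This gives
$$\mathcal J(0)=\frac{c_2}8\,\delta^s\ell\int_0^\infty t^{\alpha-1}\,\mathsf b\big(t^{1/(2m)}\big)\,\chi_2(t/\ell)\sin(t/\delta)\,dt.$$
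Here $\mathsf b$ has bounded $C^1$ norm near $0$. Its value $\mathsf b(0)$ is a fixed positive multiple of $K(u^*)Q(u^*)$, so it is nonzero.

For $n$ large, the function $t^{\alpha-1}\mathsf b(t^{1/(2m)})\chi_2(t/\ell)/\mathsf b(0)$ is nonnegative and nonincreasing. All periods of the sine therefore contribute with the same sign. The contribution of the first period to the integral is asymptotic to
$$\mathsf b(0)\chi_2(0)\,\delta^\alpha\int_0^{2\pi}t^{\alpha-1}\sin t\,dt,$$
and the last integral is positive. Thus $|\mathcal J(0)|\ge C^{-1}\delta^{s+2\alpha}$.

Since $|W'|\le C\delta^{s-1+\alpha}$, a bound of the same order holds for $|\mathcal J(x)|$ on a ball $|x|\le C^{-1}\delta^{1+\alpha}$. The error term in Lemma 4 is $O(\delta^{2s-1+\alpha})=o(\delta^{s+2\alpha})$. Consequently,
$$\|\sigma\|_p\ge C^{-1}\delta^{s+2\alpha}\big(h\delta^{1+\alpha}\big)^{d/p}.\tag{6.12}$$

**Conclusion.** Lemma 3 applies by (6.10) and (6.11). By (6.8), $\delta$ is of order $N^{-1/(2s+d-3d\alpha)}$. Comparing (6.12) with (6.1), we obtain
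$$\Pi_n\big(p,\{g^{(n)}\}\big)\ge C^{-1}n^{\kappa(s,p)-C'\alpha},$$
where $C'$ depends only on $s$ and $d$. Choose $m$ so that $C'\alpha<\varepsilon$. ∎

### 6.5 Proof of Theorem 3

The density $g$ is positive and Lipschitz, with Fisher information $2/3$. Since $\Psi'(r)=\int_{r-1/2}^{r+1/2}g$, it belongs to some $\mathcal G(3,c,L)$. The upper bound follows from Theorem 1.

Take $c_1=1/4$. Then $\Psi_1=0$ on $[-1/2,1/2]$, and
$$\Psi_1(\tfrac12+y)=-\frac14\int_0^y\frac{t^2}{1+t}\,dt,\qquad0\le y\le1.\tag{6.13}$$
Put $\delta=N^{-2/(12+d)}$. Take $m$ large, and $\nu>0$ such that $\sqrt\delta\,n^{\tau\nu}\to0$. Use Proposition 2 and (6.7), with $\mu=0$ and $A=(1+\delta)/4$.

For $n$ large, $|Ar_2|\le1/2$ on the support of $K$, so $T_{2h}f_0=f_0$. Also $-1/2\le Ar_1\le(1+\delta)/2$ there. Hence $|I_1|$ and $|\sigma_1|$ are at most $C\delta^3$.

If $\Psi_1(Ar_1)\ne0$, then $r_1\ge2-2\delta$. For $|x|\le Cn^\tau$, Proposition 2(3) then gives $|x|\le C\sqrt\delta$ and $|u-u^*|\le C\delta^{1/(2m)}$. Therefore
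$$\int_{[0,1]^d}\sigma^2\le C\delta^6(h\sqrt\delta)^d=C/n.$$

Let $c_3>0$ be small. For $|x|\le c_3\sqrt\delta$ and $|u-u^*|\le c_3\delta^{1/(2m)}$, Proposition 2(4) gives $r_1\ge2-\delta/2$. It follows that $Ar_1\ge1/2+\delta/4$. Near $u^*$, the function $KQ$ has constant sign and is bounded away from zero. So by (6.13),
$$\Big|\int KQ\,\Psi_1\big(Ar_1(x,\cdot)\big)\Big|\ge C^{-1}\delta^{3+d/(2m)}\qquad\text{for }|x|\le c_3\sqrt\delta.$$
The error term in Lemma 4 is $O(\delta^5)$. Thus
$$\|\sigma\|_p\ge C^{-1}\delta^{3+d/(2m)}(h\sqrt\delta)^{d/p}.$$
Apply Lemma 3, and compare with (6.1) for $s=6$ and $\vartheta=\sqrt\delta$. For $m$ large, this gives the lower bound. ∎

## 7 Appendix

### 7.1 Proof of Lemma 1

*1.* Put $\mathcal R(r)=\int_0^r\Psi$. This function is even, convex, and strictly increasing on $\mathbb R_+$. The vector $-D$ is the gradient of the convex function
$$t\mapsto\int K(u)\,\mathcal R\big(f(x+hu)-P_t(u)\big)du,$$
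whose value at $t=0$ is at most $\mathcal R(1)$.

If its value at $t$ is at most $\mathcal R(1)$, Jensen's inequality gives $\int K|f(x+h\cdot)-P_t|\le1$. Then $\int K|P_t|\le2$, so $t\in\Theta(2C_K)$. Hence a global minimizer $\theta\in\Theta(M-1)$ exists, and $D(\theta)=0$.

On $\Theta(M)$, the argument of $\Psi$ stays in $[-M-1,M+1]$. Therefore $-\nabla D\succeq c\Gamma$ there. This gives the stated inequality and uniqueness.

*2.* Evaluate the function $D$ associated with $\bar f$ at the zero associated with $f$. Since $\Psi$ is $1$-Lipschitz, its norm is at most $C\int K|f-\bar f|(x+h\cdot)$. Now apply part 1.

*3.* At $x=hw$, we have
$$D(t)=\int(KU)(y-w)\,\Psi\big(f(hy)-P_t(y-w)\big)\,dy.$$
In this form, differentiation in $w$ does not act on $f$. So $D$ has bounded $C^s$ norm as a function of $(w,t)\in\mathbb R^d\times\Theta(M)$. Also $(\partial_tD)^{-1}$ is bounded.

By the implicit function theorem, $\partial_w\theta=-(\partial_tD)^{-1}\partial_wD$, evaluated at $(w,\theta(w))$. The right side has bounded $C^{s-1}$ norm as a function of $(w,t)$. Repeated differentiation gives the claim. ∎

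### 7.2 Proof of Lemma 2

Put $\varrho_n=\ln^2n/n$.

Suppose first that $p\le2$. Then $\|\phi\|_2\le\|\Delta\|_p^{p-1}$ and $\|\phi\|_\infty\le C$. The failure of (3.2) gives $\|\Delta\|_p\le C\sqrt{\varrho_n}$. This is at most $CN_h^{-1/2}$, because $h\le n^{-\tau}$.

Now let $p>2$, and put $a=\|\Delta\|_\infty\le2M$. We have $\|\phi\|_2^2\le a^{p-2}\|\Delta\|_p^p$ and $\|\phi\|_\infty\le2Ma^{p-2}$. Put $\vartheta=(\ln^2n/N_h)^{1/(2s+d)}\le1$. The failure of (3.2) gives
$$\|\Delta\|_p^p\le C\varrho_na^{p-2}=C(\vartheta h)^d\vartheta^{2s}a^{p-2}.\tag{7.1}$$

On $\mathcal E$, the function $\Delta$ is within $C\sqrt{\ln n/N_h}\le C\vartheta^s$ of $T_\eta f-T_hf$. Consider any cube of side $\vartheta h$ in $\mathcal X$. By Lemma 1(3), $\Delta$ is within $C\vartheta^s$ of a polynomial of degree $\lceil s\rceil-1$ on this cube. Equivalence of norms for such polynomials, followed by (7.1), gives
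$$a\le C\big[(\vartheta h)^{-d/p}\|\Delta\|_p+\vartheta^s\big]\le C\big[\vartheta^{2s/p}a^{1-2/p}+\vartheta^s\big].$$
Hence $a\le C\vartheta^s$, and $\|\Delta\|_p\le C\vartheta^s(\vartheta h)^{d/p}$. Finally, by (6.1) and $h\le n^{-\tau}$,
$$\sqrt{N_h}\,\|\Delta\|_p\le C\ln n\;N_h^{\frac d{2s+d}(\frac12-\frac1p)}h^{d/p}\le Cn^{\kappa(s,p)}\ln n.\qquad∎$$

### 7.3 Proof of Lemma 3

Put $f_1=f_0+\sigma=T_hf_0$, which lies in $\mathbb F$. By Lemma 1(2) and the Cauchy–Schwarz inequality, on $\mathcal X$,
$$|T_hf_1-f_1|=|T_hf_1-T_hf_0|\le Ch^{-d/2}\Big(\int_{[0,1]^d}\sigma^2\Big)^{1/2}\le CN^{-1/2}.$$
By Proposition 1, the oracle risk is at most $CN^{-1/2}$ under both functions. One uses bandwidth $2h$ for $f_0$ and bandwidth $h$ for $f_1$.

We finish with Le Cam's two-point argument. Bounded Fisher information gives
$$\int\big(\sqrt{g(z-a)}-\sqrt{g(z)}\big)^2dz\le Ca^2.$$
The squared Hellinger distance between the two laws of one observation is thus at most $C/n$. It follows that
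$$\int d\mathbb P_{f_0}\wedge d\mathbb P_{f_1}\ge\tfrac12(1-C/n)^{2n}\ge C^{-1}.$$
By the triangle inequality, every estimator has risk at least $C^{-1}\|\sigma\|_p$ under $f_0$ or under $f_1$. ∎

### 7.4 Proof of Lemma 4

Let $t$ be the coefficient vector of $A(F_\mu(x)+\beta_j(x)\cdot u)$. This polynomial is the projection of a function bounded by $1$. So $\int K|P_t|\le1$, and $t\in\Theta(M)$.

Consider $D$ and $\theta$ for the function $f_0$, the bandwidth $jh$ and the point $x^\circ+hx$. Since $\int KUr_j=0$, we have $D(t)=I_j(x)$. Lemma 1 gives $|\theta-t|\le C|I_j(x)|$. As $\sigma_j(x)=P_{\theta-t}(0)$, the first assertion follows.

For $j=1$, the equation $D(\theta)=0$ reads
$$c_1\Gamma(\theta-t)=\int KU\,\Psi_1\big(Ar_1-P_{\theta-t}\big).$$
Multiply by $U(0)^\top\Gamma^{-1}$, and use that $\Psi_1'$ is Lipschitz. ∎

### 7.5 Proof of Proposition 2

A common dilation of $x$ and $u$ preserves the statement, up to the constants and a rescaling of $\mu$. It is therefore enough to construct $K$ with some compact support.

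**Step 1: frequencies.** Choose an integer $d'\ge(d+1)/\nu$, and put $\mathbb T=(\mathbb R/2\pi\mathbb Z)^{d+d'}$. Let $\Omega x=(x,\Omega'x)$, where $\Omega'$ is a $d'\times d$ matrix with entries in $[0,1]$. For almost every $\Omega'$:

- $\Omega^\top k\ne0$ for all nonzero $k\in\mathbb Z^{d+d'}$;
- $\operatorname{dist}(\Omega'j,\mathbb Z^{d'})\ge C^{-1}|j|^{-\nu}$ for all nonzero $j\in\mathbb Z^d$.

The second property follows from the Borel–Cantelli lemma. Indeed, for uniform $\Omega'$, the vector $\Omega'j$ is uniform modulo $\mathbb Z^{d'}$, and $\sum_j|j|^{-\nu d'}<\infty$. Fix such a matrix.

Write $z'$ for the first $d$ coordinates of $z\in\mathbb R^{d+d'}$. If $z\equiv\Omega x$ modulo $2\pi$, then $x=z'+2\pi j$ for some $j\in\mathbb Z^d$, and $\operatorname{dist}(\Omega'j,\mathbb Z^{d'})\le C|z|$. Consequently,
$$z\equiv\Omega x\quad\text{and}\quad|z|(1+|x|)^\nu\le C^{-1}\qquad\Longrightarrow\qquad z=\Omega x.\tag{7.2}$$

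**Step 2: a profile with two maxima.** Put $\zeta_0=\frac\pi2\Omega e_1\in\mathbb T$. Its first coordinate is $\pi/2$, so $2\zeta_0\notin\{0,\zeta_0,-\zeta_0\}$.

There is a real trigonometric polynomial $G_0$ on $\mathbb T$ with mean zero and values in $(-1,1]$, equal to $1$ only at $0$ and $\zeta_0$, such that
$$G_0(z)=1-|z|^2+O(|z|^{2m+1}),\qquad G_0(\zeta_0+w)=1-|w|^{2m}+O(|w|^{2m+1}).$$
To see this, take a smooth function with these properties. Approximate it in $C^{2m+1}$ by trigonometric polynomials with the same mean and the same $2m$-jets at the two points. This is possible because there are finitely many linear constraints.

Put $A_j(z)=G_0(z+j\zeta_0)+G_0(z)$. Then
$$|A_2|<2,\qquad-2<A_1\le2,\qquad A_1(z)=2\text{ only at }z=0.\tag{7.3}$$

**Step 3: the functions $F_\mu$.** Let $\mathcal T$ be the space of real trigonometric polynomials with frequencies $0<|k|_\infty<J$. Fix an odd $J$ so large that $G_0\in\mathcal T$ and that $\mathcal T$ realizes all pairs of $2m$-jets at $0$ and $\zeta_0$. For $\zeta$ near $\zeta_0$, the jet map at $0$ and $\zeta$ then has a uniformly bounded right inverse.

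By Dirichlet's approximation theorem, we can let $R\to\infty$ along a sequence such that $\zeta:=2R\Omega e_1\to\zeta_0$ in $\mathbb T$. For $0\le\mu\le R^{-2}$, put
$$a_0=2R\mu-R^{-1},\qquad a_1=R^{-2}-\mu,\qquad a_l=\mu\quad(2\le l\le d),$$
and $H_l(z)=a_l\sin(Jz_l)/J$ for $1\le l\le d$. Define
$$G=G_0+R^{3/2}\sum_{l=1}^dH_l+G_1,$$
where $G_1\in\mathcal T$ is chosen, through the right inverse, so that
$$\begin{aligned}G(z)&=1+a_0z_1-|z|^2+O(|z|^{2m+1}),\\ G(\zeta+w)&=1-w_1/R-|w|^{2m}+O(|w|^{2m+1}).\end{aligned}\tag{7.4}$$
We have $|a_0|\le R^{-1}$ and $|a_l|\le R^{-2}$ for $l\ge1$. Hence $G\to G_0$ with all derivatives as $R\to\infty$, uniformly in $\mu$. Set $F_\mu(x)=G(\Omega x)$ and $u^*=2Re_1$.

**Step 4: the prescribed fits.** For $0<|k|_\infty\le2J$, put
$$q_k(u)=\begin{cases}1-u_1/R-R^{-3/2}u_l&\text{if }k=\pm Je_l\text{ with }l\le d,\\ 1-u_1/R&\text{otherwise.}\end{cases}$$
In Step 5 we build $K$ so that
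$$\text{the projection of }e^{ik\cdot\Omega u}\text{ is }q_k,\qquad0<|k|_\infty\le2J.\tag{7.5}$$
Let $z\equiv\Omega x$. Since $J$ is odd, (7.5) implies that the projections of $F_\mu(x+u)$ and $F_\mu(x+2u)$ are, respectively,
$$G(z)\Big(1-\frac{u_1}R\Big)-\sum_lH_l(z)u_l\qquad\text{and}\qquad G(z)\Big(1-\frac{u_1}R\Big).\tag{7.6}$$
Both are affine and equal to $F_\mu(x)$ at $u=0$, as required in property 1. We define $\beta_j$ and $r_j$ by (7.6) and study them near $u^*$.

The coefficients were chosen so that
$$a_0+2Ra_1=R^{-1},\qquad a_0/R+a_1=\mu.\tag{7.7}$$
The second identity, together with $a_l=\mu$ for $l\ge2$, gives $\nabla\beta_1(0)=-\mu\,\mathrm{Id}$.

For $u=u^*+v$ and $w=z+\Omega v$, we have
$$r_1=G(\zeta+w)+G(z)(1+v_1/R)+2RH_1(z)+\sum_lH_l(z)v_l.$$
Insert (7.4), and use (7.7) and $w_1=z_1+v_1$. The linear terms cancel, leaving
$$r_1=2-(1+v_1/R)|z|^2-|w|^{2m}+\mu\,z'\cdot v+O(|z|^3+|w|^{2m+1}).\tag{7.8}$$
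The remainder is uniform in $R$ and $\mu$. This gives property 4, with $q(v)=|\Omega v|^2$.

By (7.8), there is a fixed $\varrho_0\in(0,1)$ such that, for $|z|,|v|\le\varrho_0$,
$$r_1\le2-\tfrac12|z|^2-\tfrac12|w|^{2m}+\mu|z||v|.\tag{7.9}$$
Also $|r_j-A_j(z)|\le C|v|+o(1)$ as $R\to\infty$, uniformly in $z$ and $\mu$. By (7.3), we can choose $c_0\le1/4$ and $\varrho\le\varrho_0$ such that, for $R$ large and $|v|\le\varrho$,
$$|r_2|\le2-c_0,\qquad r_1\ge-2+c_0,\qquad r_1<2-c_0\ \text{ if }\operatorname{dist}_{\mathbb T}(z,0)\ge\varrho_0.\tag{7.10}$$

**Step 5: the kernel.** We use moment conditions of the type introduced by Strang and Fix [1973]. Let $K_0$ be a smooth, compactly supported density such that
$$\int K_0(u)P(u)e^{i\omega\cdot u}du=0\tag{7.11}$$
for all polynomials $P$ of degree at most $2b+1$ and all $\omega=\Omega^\top k$ with $0<|k|_\infty\le4J$. To obtain it, convolve a smooth bump with $2b+2$ copies of each of the uniform laws on the two-point sets $\{0,\pi\omega/|\omega|^2\}$. This density does not depend on $R$. Put
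$$K_1(u)=K_0(u-Re_1)\Big(1+\sum_{0<|k|_\infty\le2J}q_k(u)e^{-ik\cdot\Omega u}\Big).$$
This function is real, because $q_{-k}=q_k$. On its support, $q_k=O(R^{-1/2})$. Thus, for $R$ large,
$$K_1\ge0,\qquad\sup|F_\mu|\le3/2,\qquad|r_j|\le3/2\ \text{ on }\mathbb R^d\times\operatorname{supp}K_1.\tag{7.12}$$

By (7.11), $K_1$ and $K_0(\cdot-Re_1)$ have the same moments up to order $2b$. For $\deg P\le b$, the same identity gives
$$\int K_1Pe^{ik\cdot\Omega u}=\int K_0(u-Re_1)Pq_k=\int K_1Pq_k.$$
So $K_1$ satisfies (7.5).

Let $(\mathsf p_j)$ be an orthonormal basis, for the weight $K_0$, of the polynomials of degree at most $b$. For the weight $K_1$, the value $Q(u^*)$ equals $\sum_j\mathsf p_j(-Re_1)\mathsf p_j(Re_1)$. This is a polynomial in $R$ that is positive at $R=0$. It is therefore nonzero for $R$ large. We now fix $R$.

It remains to add mass near $u^*$ without destroying (7.5). Let $K_2\ge0$ be smooth, positive at $u^*$, and supported in $\{|u-u^*|\le\varrho\}$. Let $\mathcal V$ be the span of the real and imaginary parts of the functions
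$$u^j\big(e^{ik\cdot\Omega u}-q_k(u)\big),\qquad|j|\le b,\quad0<|k|_\infty\le2J.$$
Property (7.5) says exactly that the kernel is orthogonal to $\mathcal V$.

The elements of $\mathcal V$ are real analytic, so the weight $K_1$ defines an inner product on this finite-dimensional space. Hence there is $\varphi_0\in\mathcal V$ with $\int K_1\varphi_0\varphi=\int K_2\varphi$ for all $\varphi\in\mathcal V$. For small $\epsilon>0$, let $K$ be the normalization of
$$K_1(1-\epsilon\varphi_0)+\epsilon K_2.$$
This function is smooth, nonnegative, positive at $u^*$ and orthogonal to $\mathcal V$. By continuity, $Q(u^*)\ne0$ still holds. The kernel does not depend on $\mu$.

**Step 6: properties 2 and 3.** Property 2 follows from (7.9), (7.10) and (7.12).

Under the hypotheses of property 3, we have $t\le c_0$. Then (7.10) and (7.12) force $|v|\le\varrho$, and $|z|\le\varrho_0$ for a representative $z$ of $\Omega x$. By (7.9),
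$$|z|\le C(\sqrt t+\mu|v|),\qquad|w|^{2m}\le C(t+\mu^2).$$
Hence $|v|\le|\Omega v|\le|z|+|w|\le C(\sqrt t+\mu)^{1/m}$.

Finally, decrease $c_0$ so that $c_0\le R^{-2}$ and (7.2) applies. Then $z=\Omega x$, and so $|x|\le|z|\le C(\sqrt t+\mu|v|)$. ∎
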